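# On additive shared and multiple information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magri defined a measure of shared information for finite random variables by minimizing over descriptors of the target, and stated that it is additive for two sources. We give a counterexample. We then construct a measure, for any number of sources, that satisfies the Williams and Beer axioms with their equality clause and has the identity, Blackwell and combined secret sharing properties. It depends only on the source–target marginals, is continuous, extends the two-source measure of Bertschinger et al., and is additive for up to three sources. Three is optimal among descriptor-bounded measures, a class that contains every measure not exceeding Magri's. In this class the axioms with the equality clause, the identity property and additivity for four sources are incompatible. In the same class, these axioms and additivity for every number of sources force the Gács–Körner common information whenever the sources are functions of the target. We derive the corresponding results for multiple information.

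## 1 Introduction

This article treats three problems raised by Magri's theory of shared information [1]. *Problem one* is to construct a measure that has the axiomatic properties listed in [1], additivity included, and is also continuous. *Problem two* is to find the number of sources up to which these properties can hold together, for measures obeying the upper bounds on which [1] is built. *Problem three* is to answer both questions for multiple information.

We first recall the relevant work. A recent survey is [2].

Williams and Beer [3] gave axioms for the information shared by several sources about a target. Magri [1] expanded mutual information along a chain of features of the target, called a descriptor, and obtained a measure for any number of sources. The main claim of [1] is that this measure combines those axioms with the identity property [4], combined secret sharing [5], a Blackwell property, dependence on the source–target marginals only, and additivity for two sources. The last of these fails, as we show in Section 2.

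The measure of Bertschinger, Rauh, Olbrich, Jost and Ay (BROJA) [6] is the only one examined in [7] that is both continuous and additive. It is defined for two sources only; see [8] for a recent account of this limitation. Kolchinsky's Blackwell redundancy [9] covers any number of sources, but it is discontinuous and violates the identity property [7]. We know of no published extension of BROJA to three sources that obeys the axioms and remains continuous and additive. The classical obstruction to extending it [10] concerns non-negativity of all atoms of the redundancy lattice, which is required neither in [1] nor here.

Our construction expands information along a tree of auxiliary variables. For problem one, this gives a measure with the properties above, several further ones, and additivity for three sources (Theorem 1). For problem two, we prove that no descriptor-bounded measure with these properties is additive for four sources (Theorem 2). We also show that additivity for every number of sources forces a descriptor-bounded measure obeying the axioms and their equality clause to be discontinuous (Theorem 3). For problem three, we specialize to targets that determine the sources (Theorem 4). The theorems are proved in the appendix.

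### 1.1 Notations and conventions

All random variables are finite, and $\mathbb Y$ is the alphabet of $Y$. A *system* consists of a list of sources $\mathcal A=(A_1,\dots,A_K)$ and a target $Y$. A *measure* assigns to each system a real number $R(\mathcal A;Y)=R(A_1{:}\dots{:}A_K;Y)$. This number depends on the joint distribution, and not on the names of the outcomes or on outcomes of probability zero. We write $R(\mathcal A;Y\mid z)$ for its value under the distribution conditioned on $Z=z$.

We say that $A$ is a *garbling* of $B$ if the channel from $Y$ to $A$ is the channel from $Y$ to $B$ followed by another channel. The *common variable* of several variables is the finest variable that is a function of each of them. Its entropy is the Gács–Körner common information $C_{GK}$ [11]. The binary entropy function is $h$.

## 2 Expansion of information on a descriptor and on a tree

A *descriptor* [1] is a chain $Y=Y^0\to Y^1\to\dots\to Y^L$ in which each variable is a function of the preceding one and $Y^L$ is constant. Magri's measure is

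$$M(\mathcal A;Y)=\min_{\text{descriptors}}\ \sum_{\ell=1}^L\sum_{y^\ell}p(y^\ell)\min_k I(A_k;Y^{\ell-1}\mid y^\ell).\tag{1}$$

We call a measure *descriptor-bounded* if, for every system and every descriptor,

$$R(\mathcal A;Y)\le\sum_{\ell=1}^L\min_k I(A_k;Y^{\ell-1}\mid Y^\ell).\tag{2}$$

Every measure with $R\le M$ is descriptor-bounded.

A measure is *additive for $K$ sources* if any two independent systems with $K$ sources satisfy

$$R\big((A_1,\hat A_1){:}\dots{:}(A_K,\hat A_K);(Y,\hat Y)\big)=R(\mathcal A;Y)+R(\hat{\mathcal A};\hat Y).\tag{3}$$

It is *superadditive* if (3) holds with $\ge$, and *subadditive* if it holds with $\le$.

**The measure $M$ is not additive for two sources.** Let $Y,\xi,\hat Y$ be independent fair bits. Put $A_1=Y\wedge\xi$ and $A_2=Y\vee\xi$, and let $\hat A_1,\hat A_2$ be constant. A binary target has essentially one descriptor, so the right side of (3) is $h(1/4)-1/2>0.311$ bit.

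For the left side, take the descriptor with the single intermediate feature $Y\wedge\hat Y$. Given that this feature is $0$, the two sources carry $h(1/6)-1/3$ and $h(1/3)-2/3$ bit about the target. Choose $A_2$ in this term of (1) and $A_1$ in the others. By the chain rule, the left side of (3) is at most

$$h(1/4)-\tfrac12-\tfrac34\Big(h(1/6)-h(1/3)+\tfrac13\Big)<0.263\text{ bit}.$$

The proof of additivity in [1] applies to arbitrary targets a formula that was derived for the target $(A_1,A_2)$.

**The tree expansion.** Let $T$ be a finite tree whose vertices include $1,\dots,K$. We define

$$S_T(\mathcal A;Y)=\sup\Big\{\sum_{v}I(Q_v;Y)-\sum_{\text{edges }uv}I(Q_u,Q_v;Y)\Big\}.\tag{4}$$

The supremum is over variables $Q_v$, one for each vertex, jointly distributed with $Y$ so that $(Q_k,Y)$ has the law of $(A_k,Y)$ for $k=1,\dots,K$. The expression is modelled on Hunter's spanning-tree bound for the probability of a union [12], applied to complements. Our two measures are

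$$S=\sup_T S_T,\qquad S^*=S_{\text{star}},\tag{5}$$

where the star has leaves $1,\dots,K$ and one additional central vertex.

Let $UI(A\backslash B)$ be the BROJA unique information [6]. It is the minimum of $I(A;Y\mid B)$ over joint laws with the given marginals of $(A,Y)$ and $(B,Y)$. Lemma 1 in the appendix gives

$$S^*(\mathcal A;Y)=\sup_Q\Big\{I(Q;Y)-\sum_{k=1}^K UI(Q\backslash A_k)\Big\}.\tag{6}$$

Requiring every penalty in (6) to vanish gives Blackwell redundancy [9]. A different relaxation of that requirement is studied in [13].

## 3 Addressing problem one

We consider the following properties of a measure $R$.

1. *Non-negativity.* $R\ge0$.
2. *Williams and Beer axioms,* in the form used in [1]. $R$ is symmetric in the sources, $R(A;Y)=R(A{:}A;Y)=I(A;Y)$, and adding a source does not increase $R$.
3. *Identity.* $R(A_1{:}A_2;(A_1,A_2))=I(A_1;A_2)$.
4. *Blackwell property* [9]. $R(\mathcal A;Y)=I(A_1;Y)$ if and only if $A_1$ is a garbling of every $A_k$.
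5. *Combined secret sharing* [5]. Let $Y=(Y_1,\dots,Y_L)$ have independent components. Suppose that, for all $k$ and $\ell$, either $Y_\ell$ is a function of $A_k$ or $Y_\ell$ is independent of $(A_k,(Y_j)_{j\ne\ell})$. Then $R$ is the entropy of the components that are functions of every source.
6. *Marginal dependence.* $R$ depends only on the laws of the pairs $(A_k,Y)$.
7. *Extension of BROJA.* $R(A_1{:}A_2;Y)=I(A_1;Y)-UI(A_1\backslash A_2)$.
8. *Continuity.* If the law of each $(A_k,Y)$ changes by at most $\epsilon\le1/10$ in total variation distance, then $R$ changes by at most $4K\big(5\epsilon\log|\mathbb Y|+2h(5\epsilon)\big)$.
9. *No locking.* Replacing $A_1$ by $B$ increases $R$ by at most $UI(B\backslash A_1)$, and hence by at most $H(B\mid A_1)$.
10. *Monotone unique information.* For each $k$, the difference $I(A_k;Y)-R(\mathcal A;Y)$ does not increase when $Y$ is replaced by a function of $Y$.
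11. *Extensivity.* $R$ is subadditive, and combining $n$ independent copies of a system as in (3) multiplies it by $n$.

We list separately the *equality clause* of the Williams and Beer axioms: adding a source $B$ leaves $R$ unchanged if some source already present is a function of $B$. This is the condition that Section 5 of [1] calls the Blackwell property.

The measure $M$ satisfies the equality clause but not property 4. In the example of Section 2 we have $M=I(A_1;Y)$. Yet $A_1$ is not a garbling of $A_2$, because it is the more informative source under the conditioned prior.

**Theorem 1 (Additive shared information).** *For every number of sources, $S$ and $S^*$ have properties 1–11, and $S^*\le S\le M$. Moreover:*

*(a) $S$ satisfies the equality clause for every number of sources;*

*(b) $S^*$ is additive for every number of sources;*

*(c) $S=S^*$ for $K\le3$.*

*In particular, $S$ has properties 1–11, satisfies the equality clause, and is additive for up to three sources.*

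By property 7, the two-source decomposition is the non-negative decomposition of [6], and inclusion–exclusion gives the BROJA union information. For three sources, the choice $Q=A_1$ in (6) gives

$$S(A_1{:}A_2{:}A_3;Y)\ge S(A_1{:}A_2;Y)+S(A_1{:}A_3;Y)-I(A_1;Y).$$

Together with Theorem 1, this shows that the seven regions of the Venn diagram of any three sources are non-negative, continuous and additive.

## 4 Addressing problem two

Theorem 1 leaves open whether one measure can satisfy both (a) and (b). We show that no descriptor-bounded measure with properties 2 and 3 does.

There is a second reason to impose (2), independent of Magri's construction. Property 10, which is known for BROJA [10, Lemma 3], gives

$$R(\mathcal A;Y^{\ell-1})-R(\mathcal A;Y^\ell)\le I(A_k;Y^{\ell-1}\mid Y^\ell)\quad\text{for every }k.$$

Property 2 gives $R(\mathcal A;Y^L)\le0$. Summing over $\ell$ shows that every measure with properties 2 and 10 is descriptor-bounded.

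**Theorem 2 (Four sources).** *Let $R$ be descriptor-bounded, satisfy property 2 and the equality clause, and be superadditive for four sources. Then*

$$R(X_1{:}X_2;(X_1,X_2))<I(X_1;X_2)$$

*for every pair with $I(X_1;X_2)>C_{GK}(X_1,X_2)$.*

*Consequently, a descriptor-bounded measure that satisfies properties 2 and 3 and the equality clause, and is additive for $K$ sources, exists if and only if $K\le3$.*

The strict inequality applies, for example, to every dependent pair of full support.

We next ask what remains if identity is given up and additivity is required for all $K$. Let $F$ be the linear space of functions on the support of $Y$ that can be written as $\mathbb E[g_k(A_k)\mid Y]$ for every $k$. Let $G$ be the feature of $Y$ that records the values of all functions in $F$. If the sources are functions of $Y$, then $G$ is their common variable.

**Theorem 3 (Arbitrarily many sources).** *Let $R$ be descriptor-bounded, satisfy property 2 and the equality clause, and be superadditive for every number of sources. Then $R(\mathcal A;Y)\le H(G)$ for every system. If the sources are functions of the target, then*

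$$R(\mathcal A;Y)=C_{GK}(A_1,\dots,A_K).$$

*In particular, $R$ is discontinuous.*

Blackwell redundancy satisfies these hypotheses. The axioms are immediate from its definition, products of common garblings give superadditivity, and it is at most $S^*$ by (6). Its agreement with $C_{GK}$ when the target is the tuple of sources is known [9]. Theorem 3 shows that this value, and the resulting discontinuity, are forced on the whole class.

## 5 Addressing problem three

Magri [1] asks that a multiple information $R(X_1;\dots;X_N)$ meet six requirements:

1. It is non-negative.
2. It is symmetric.
3. It does not increase when a variable is added.
4. It equals entropy for $N=1$ and mutual information for $N=2$.
5. It satisfies the equality clause.
6. It vanishes if one variable is independent of each of the others, and it can vanish even when all pairs are dependent.

The measure proposed there is $M(X_1{:}\dots{:}X_N;X)$, where $X=(X_1,\dots,X_N)$. We use the same substitution and put

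$$S(X_1;\dots;X_N)=S(X_1{:}\dots{:}X_N;X).\tag{7}$$

**Theorem 4 (Multiple information).**

*(a) The measure (7) meets the six requirements, is continuous, and does not exceed Magri's multiple information. It is additive on independent tuples for $N\le3$, and*

$$S(X_1;X_2;X_3)=\sup_Q\Big\{\sum_{n=1}^3I(Q;X_n)-2I(Q;X)\Big\}.\tag{8}$$

*(b) No measure that meets the six requirements and does not exceed Magri's multiple information is superadditive for $N=4$.*

*(c) Suppose that a measure meets requirements 2, 3 and 5, equals entropy for $N=1$, does not exceed Magri's multiple information, and is superadditive for every $N$. Then it equals $C_{GK}$.*

Optimizations of the form (8), and their additivity, are familiar from the Gray–Wyner region and the region of tension; see [14].

## 6 Discussion

Descriptors bound shared information from above. Trees give a measure that obeys all these bounds and is additive for three sources.

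From four sources on, a descriptor-bounded measure with property 2 can have any two of identity, the equality clause and superadditivity, but not all three. The measure $S$ gives up superadditivity, $S^*$ gives up the equality clause, and Blackwell redundancy gives up identity. The obstruction uses neither continuity nor marginal dependence. Unlike the one in [10], it makes no assumption on the signs of lattice atoms.

The results have limits. Theorems 2 and 3 say nothing about measures that violate (2). By [10], $S$ cannot make all atoms of the full three-variable redundancy lattice non-negative. We give no algorithm for the suprema in (5), and we make no claim about the informal notion of accessibility mentioned in [1].

## A Supporting proofs

### A.1 Properties of Equation (4)

By definition, $UI(A\backslash B)\ge0$, with equality exactly when $A$ is a garbling of $B$. We also use the triangle inequality [15, Proposition 2],

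$$UI(A\backslash C)\le UI(A\backslash B)+UI(B\backslash C).\tag{9}$$

To see it, join optimal laws of $(A,B,Y)$ and $(B,C,Y)$ so that $A$ and $C$ are independent given $(B,Y)$. Then

$$I(A;Y\mid C)\le I(B;Y\mid C)+I(A;Y,C\mid B)=I(B;Y\mid C)+I(A;Y\mid B).$$

**Lemma 1.** *Fix a tree $T$.*

*(a) Choose any root $r$ and direct the edges away from it. Then*

$$S_T(\mathcal A;Y)=\sup\Big\{I(Q_r;Y)-\sum_{u\to v}UI(Q_u\backslash Q_v)\Big\},\tag{10}$$

*where the supremum is over channels from $Y$ to the $Q_v$, and vertex $k$ carries the channel of $A_k$ for $k=1,\dots,K$.*

*(b) If $Z$ is a function of $Y$, then $S_T(\mathcal A;Y)\le S_T(\mathcal A;Z)+\sum_zp(z)S_T(\mathcal A;Y\mid z)$.*

*(c) $S_T$ is additive.*

*Proof.* (a) Pair each vertex other than $r$ with its incoming edge. The expression in (4) becomes $I(Q_r;Y)-\sum_{u\to v}I(Q_u;Y\mid Q_v)$. For fixed channels, all edge terms can be minimized at once: starting at the root, draw each $Q_v$ given $(Q_u,Y)$ according to an optimal law for that edge.

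(b) Apply $I(\,\cdot\,;Y)=I(\,\cdot\,;Z)+\sum_zp(z)I(\,\cdot\,;Y\mid z)$ to every term of (4). The marginal constraints remain valid for the target $Z$, and also after conditioning on $Z=z$.

(c) Independent products of admissible families give superadditivity. For the converse we use the usual chain-rule splitting, as in [7, Theorem 13]. By (9) and (10), $S_T$ is unchanged when a source is replaced by an equivalent one, meaning that each is a garbling of the other. Apply (b) to the target $(Y,\hat Y)$ with $Z=Y$. As a source about $Y$, the pair $(A_k,\hat A_k)$ is equivalent to $A_k$. Given $Y=y$, it is equivalent to $\hat A_k$ as a source about $\hat Y$. The right side of (b) is therefore $S_T(\mathcal A;Y)+S_T(\hat{\mathcal A};\hat Y)$. ∎

### A.2 Proof of Theorem 1

Let $R$ denote either $S$ or $S^*$. Symmetry, marginal dependence and $S^*\le S$ hold by definition. A constant $Q$ in (6) gives non-negativity.

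*One, two and three sources.* Root any tree at vertex $1$. For $K=1$, (10) is at most $I(A_1;Y)$. For $K=2$, discard the penalties off the path from $1$ to $2$ and apply (9) along the path. This bounds (10) by $I(A_1;Y)-UI(A_1\backslash A_2)$. Both bounds are attained by $Q=A_1$ in (6). This proves self-redundancy and property 7. If $A_1,A_2$ are functions of $Y$, then $UI(A_1\backslash A_2)=H(A_1\mid A_2)$, which gives identity.

For $K=3$, root the tree at the vertex lying on all three paths between $1$, $2$ and $3$. The paths from this root to $1,2,3$ are edge-disjoint, and one may be empty. The same argument bounds the expression in (10) by $I(Q_r;Y)-\sum_kUI(Q_r\backslash A_k)$. This proves (c).

*Monotonicity and the equality clause.* Adding a source adds a non-negative penalty to (6). For $S$, a tree and a family admissible for the longer list are admissible for the shorter one. Thus both measures are monotone. If $A_j$ is a garbling of a new source $B$, attach a leaf carrying $B$ to vertex $j$. Its penalty $UI(A_j\backslash B)$ is zero. This proves (a).

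*Blackwell property.* If $A_1$ is a garbling of every source, take $Q=A_1$ in (6). Conversely, monotonicity and property 7 give $R\le I(A_1;Y)-UI(A_1\backslash A_k)$ for every $k$. Hence $R=I(A_1;Y)$ forces all these unique informations to vanish.

*No locking.* For $S^*$, use $UI(Q\backslash A_1)\le UI(Q\backslash B)+UI(B\backslash A_1)$. For $S$, take a tree for the list containing $B$. Regard the vertex of $B$ as auxiliary, and attach to it a leaf carrying $A_1$. The additional penalty is $UI(B\backslash A_1)$.

*Property 10 and $R\le M$.* Lemma 1(b) and property 2 give, for every function $Z$ of $Y$,

$$R(\mathcal A;Y)\le R(\mathcal A;Z)+\sum_zp(z)\min_kI(A_k;Y\mid z).\tag{11}$$

The sum is at most $I(A_k;Y)-I(A_k;Z)$ for each $k$, which is property 10. Iterating (11) along a descriptor gives $R\le M$.

*Combined secret sharing.* Let $Q$ consist of the components known to every source. Then (6) gives $R\ge H(Q)$. For the converse, apply (2) with $Y^\ell=(Y_{\ell+1},\dots,Y_L)$. The $\ell$-th term is at most $H(Y_\ell)$, and it is zero if some source does not determine $Y_\ell$.

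*Additivity and extensivity.* Lemma 1(c) gives (b). A supremum of additive functions is subadditive and is multiplied by $n$ on $n$ identical copies. This gives property 11.

*Continuity.* Root the tree at $1$. Deleting an auxiliary leaf does not decrease (10). By (9), neither does suppressing an auxiliary vertex of degree two. For $S$ it therefore suffices to use trees whose auxiliary vertices have degree at least three. These trees, and the star, have at most $2K$ vertices, so (4) has fewer than $4K$ terms.

Let $(Y,(Q_v))$ be admissible for the first system, and denote the second system by primes. Construct $Y'$ with $\Pr(Y'\ne Y)\le\epsilon$. The law of $(Q_k,Y')$ is within $2\epsilon$ of that of $(A_k',Y')$ and has the same second marginal. Maximal coupling conditionally on $Y'$ gives $Q_k'$ such that $(Q_k',Y')$ has the required law and $\Pr(Q_k'\ne Q_k)\le2\epsilon$. Keep the auxiliary variables unchanged.

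The arguments of each term of (4) now change on an event of probability at most $5\epsilon$. Conditioning on the indicator of this event moves the old term and the new term by at most $h(5\epsilon)$ each. The two conditioned terms differ by at most $5\epsilon\log|\mathbb Y|$. Sum over the terms, take suprema, and exchange the two systems. ∎

### A.3 Randomized descriptors

A *randomized descriptor* is a finite sequence $Z_1,\dots,Z_L$ that determines $Y$ and is, as a whole, independent of the sources given $Y$. Its *cost* is

$$\sum_{\ell=1}^L\min_kI(A_k;Z_\ell\mid Z_1,\dots,Z_{\ell-1}).$$

Let $V(\mathcal A;Y)$ be the infimum of the costs.

The *crossed product* of two independent systems has target $(Y,\hat Y)$ and has all pairs $(A_k,\hat A_j)$ as sources. We write $(\mathcal A^{(m)};Y^{(m)})$ for the crossed product of $m$ independent copies of one system. It has $K^m$ sources.

Concatenating independent randomized descriptors shows that $V$ is subadditive under crossed products. By Fekete's lemma, the limit

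$$W(\mathcal A;Y)=\lim_{m\to\infty}\frac1mV(\mathcal A^{(m)};Y^{(m)})$$

exists. It satisfies $W\le V$ and $W(\mathcal A^{(m)};Y^{(m)})=mW(\mathcal A;Y)$.

**Lemma 2.** *Let $R$ be descriptor-bounded, satisfy property 2 and the equality clause, and be superadditive for $K^m$ sources. Then every system with $K$ sources satisfies $mR(\mathcal A;Y)\le V(\mathcal A^{(m)};Y^{(m)})$.*

*Proof.* The $i$-th components of the $K^m$ sources of $\mathcal A^{(m)}$ list the sources of the $i$-th copy, with repetitions. Repetitions do not change $R$, so superadditivity gives $mR(\mathcal A;Y)\le R(\mathcal A^{(m)};Y^{(m)})$.

It remains to show that $R(\mathcal B;Y)\le V(\mathcal B;Y)$ for any system with $K^m$ sources. A randomized descriptor can be realized as a function of $(Y,\xi)$, with $\xi$ finite and independent of the system. For this, let $\xi$ contain one sample of the sequence for each value of $Y$. The system with constant sources and target $\xi$ has value zero. Hence $R(\mathcal B;Y)\le R(\mathcal B;(Y,\xi))$. Apply (2) to

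$$(Y,\xi)\to(Z_1,\dots,Z_L)\to(Z_1,\dots,Z_{L-1})\to\dots\to\text{constant}.$$

The first term vanishes, and the others add up to the cost. ∎

**Lemma 3.** *Let $\Phi$ be $V$ or $W$.*

*(a) $0\le\Phi\le\min_kI(A_k;Y)$. Adding or garbling a source does not increase $\Phi$. If $A_j,A_k$ are functions of $Y$, then $\Phi\le I(A_j;A_k)$.*

*(b) If $Z$ is independent of the sources given $Y$, then*

$$\Phi(\mathcal A;Y)\le\Phi(\mathcal A;Z)+\sum_zp(z)\Phi(\mathcal A;Y\mid z).$$

*(c) Fix the channels and regard $\Phi$ as a function of the law $q$ of $Y$. Then $I_q(A_k;Y)-\Phi(q)$ is concave for every $k$. In particular, $\Phi$ is continuous on the set of laws of full support.*

*Proof.* (a) The sequence $Z_1=Y$ gives the first upper bound. Adding or garbling a source cannot increase any term of the cost, and this also applies to crossed powers. The sequence $Z_1=A_j$, $Z_2=Y$ gives the last bound.

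(b) First let $\Phi=V$. Begin with a randomized descriptor of $Z$, generated from $Z$ alone. Then, for each $z$ in turn, append a block that is constant when $Z\ne z$. When $Z=z$, the block is a randomized descriptor of the conditioned system, generated from $Y$ with fresh randomness. The initial part determines $Z$ and, given $Z$, is independent of everything else. So the block for $z$ contributes $p(z)$ times its own cost. This proves the inequality for $V$.

Now apply that inequality to $m$ copies. Given $Z^{(m)}$, the system is a crossed product containing $m_z$ copies of the system conditioned on $z$, for each $z$. Fix $\epsilon>0$. There is a constant $c$ such that, for all $j$ and $z$, the value of $V$ on $j$ such copies is at most $j\big(W(\mathcal A;Y\mid z)+\epsilon\big)+c$. Use subadditivity and $\mathbb E\,m_z=mp(z)$. Dividing by $m$, and letting $m\to\infty$ and then $\epsilon\to0$, gives the inequality for $W$.

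(c) Realize a mixture $q=\sum_z\lambda_zq_z$ by a variable $Z$ as in (b). Conditioning on $Z$ does not change the channels. By (a) and (b),

$$\Phi(q)-\sum_z\lambda_z\Phi(q_z)\le I(A_k;Z)=I_q(A_k;Y)-\sum_z\lambda_zI_{q_z}(A_k;Y).$$

This is the stated concavity. A finite concave function is continuous on the relative interior of its domain. ∎

Describing a multi-round quantity through concavity in the prior is an idea from interactive source coding [16].

### A.4 Proof of Theorem 2

We use natural logarithms here and call the pair $(C_0,C_1)$.

The singular values of conditional expectation from $L^2(C_0)$ to $L^2(C_1)$ lie in $[0,1]$. The value $1$ corresponds to functions of the common variable. If all singular values were $0$ or $1$, then $C_0$ and $C_1$ would be independent given their common variable, and $I(C_0;C_1)$ would equal $C_{GK}$. Hence there are $\rho\in(0,1)$ and functions $f_i=f_i(C_i)$ of norm one with

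$$\mathbb E[f_0\mid C_1]=\rho f_1,\qquad\mathbb E[f_1\mid C_0]=\rho f_0.$$

Taking expectations shows that both have mean zero.

Let hats denote an independent copy, and let $p$ be the law of $Y=(C_0,C_1,\hat C_0,\hat C_1)$. For $k=(i,j)\in\{0,1\}^2$, put

$$A_k=(C_i,\hat C_j),\qquad e_k=f_i\hat f_j,\qquad\bar k=(1-i,1-j).$$

By Lemma 2 with $K=m=2$, it suffices to prove $V<2I(C_0;C_1)$ for this four-source system. Lemma 3(a) gives $V\le I(A_k;A_{\bar k})=2I(C_0;C_1)$ for every $k$. Suppose that equality holds.

*Step 1: perturbing the prior.* The four vectors $e_k$ are linearly independent in $L^2(p)$, since $\rho<1$. Let $E$ be their span. For small $x\in E$, let $H_x$ and $V(x)$ denote entropy and $V$ under the law $(1+x)p$. For a function $A$ of $Y$, Taylor expansion gives

$$H_x(A)=H_0(A)-\langle x,\log p(A)\rangle-\tfrac12\big\|\mathbb E[x\mid A]\big\|^2+O(\|x\|^3).$$

If $A$ is $Y$ or some $A_k$, then $\log p(A)$ is a function of the first copy plus a function of the second, so it is orthogonal to $E$. Also $\mathbb E[x\mid A_k]=\langle x,e_k\rangle e_k$. Therefore

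$$H_x(A_k)-H_0(A_k)=-\tfrac12\langle x,e_k\rangle^2+O(\|x\|^3),\qquad H_x(Y)-H_0(Y)=O(\|x\|^2).\tag{12}$$

*Step 2: four concave functions.* Put

$$g_k(x)=H_x(A_k)-V(x)-H_0(A_k)+V(0).$$

By Lemma 3(c), $g_k$ is concave near $0$. Lemma 3(a), the assumed equality and (12) give

$$g_k(x)\ge H_x(Y\mid A_{\bar k})-H_0(Y\mid A_{\bar k})=O(\|x\|^2).\tag{13}$$

Concavity and $g_k(0)=0$ give $t\,g_k(x)\le-g_k(-tx)\le O(t^2)$ as $t\downarrow0$. Hence $g_k\le0$.

The perturbation $x=te_{\bar k}$ leaves the law of $Y$ given $A_{\bar k}$ unchanged. Along this line the middle expression in (13) is affine in $t$ and is $O(t^2)$, so it vanishes. Thus $g_k(te_{\bar k})=0$ for small $t$.

*Step 3: rescaling.* The functions $n^2g_k(x/n)$ are concave on growing balls and lie between $-c\|x\|^2$ and $0$ for a constant $c$. They are therefore uniformly Lipschitz on bounded sets. Along a common subsequence they converge to finite concave functions $\gamma_k\le0$ on $E$, with $\gamma_k(te_{\bar k})=0$ for all real $t$.

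Concavity gives $\gamma_k(x+te_{\bar k})\ge\frac12\gamma_k(2x)$. A concave function on the real line that is bounded below is constant. So $\gamma_k$ is invariant under translation along $e_{\bar k}$.

By (12), along the same subsequence,

$$\psi(x):=\gamma_k(x)+\tfrac12\langle x,e_k\rangle^2=\lim_n n^2\big(V(0)-V(x/n)\big),$$

so $\psi$ does not depend on $k$. Since $\langle e_k,e_{\bar k}\rangle=\rho^2$, the derivative of $\psi$ along $e_{\bar k}$ is $\rho^2\langle x,e_k\rangle$. These four partial derivatives are continuous, and $\psi(0)=0$. Integrating along the segment from $0$ to $x$ gives

$$\psi(x)=\tfrac12\rho^2\langle x,\bar x\rangle,$$

where $x\mapsto\bar x$ is the linear map sending $e_k$ to $e_{\bar k}$.

*Step 4: the contradiction.* Take $x=(f_1-\rho f_0)(\hat f_1-\rho\hat f_0)$. Then $\langle x,e_{(0,0)}\rangle=0$ and $\bar x=(f_0-\rho f_1)(\hat f_0-\rho\hat f_1)$. Since $\langle f_1-\rho f_0,f_0-\rho f_1\rangle=-\rho(1-\rho^2)$, we obtain

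$$\gamma_{(0,0)}(x)=\psi(x)=\tfrac12\rho^4(1-\rho^2)^2>0.$$

This contradicts $\gamma_{(0,0)}\le0$ and proves the strict inequality.

For the last assertion, $S$ provides existence when $K\le3$. Under the equality clause, additivity for some $K\ge4$ implies additivity for four sources, by repeating sources. ∎

### A.5 Proof of Theorem 3

We shall prove that $W\le H(G)$. We begin with two sources. The $0/1$ vectors below, whose leading coefficients are powers of two up to sign, are of the kind used in coin-weighing constructions [17, 18].

**Lemma 4.** *Let $B_0,B_1$ be functions on $\mathbb Y$ with no non-constant common function. Let $p$ have full support, with all probabilities multiples of $2^{-r}$, where $r\ge1$. Let $m=2^d$, and for $v\in\{0,1\}^m$ put*

$$B_v(y_1,\dots,y_m)=(B_{v_1}(y_1),\dots,B_{v_m}(y_m)).$$

*Let $\phi$ be a real function on the full-support laws on $\mathbb Y^m$, with $\phi(q)\le H(q)$. Suppose that, for every $v$, it is convex on each set of such laws with a fixed distribution of $B_v$. Then, in bits,*

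$$\phi(p^{\otimes m})\le1+r\sum_{j=0}^r\binom dj.$$

*Proof. Step 1: a cyclic parametrization.* Put $n=2^r$. Form a directed bipartite multigraph on the values of $B_1$ and the values of $B_0$. For each $y$, place $np(y)$ arcs labelled $y$ in each direction between $B_1(y)$ and $B_0(y)$. The graph is connected and balanced, so it has an Euler circuit

$$\alpha_0\to\beta_0\to\alpha_1\to\dots\to\beta_{n-1}\to\alpha_0,$$

where the $\alpha$'s are values of $B_1$. For $x\in\mathbb Z_n$, let $\pi(x,0)$ be the label of the arc $\alpha_x\to\beta_x$, and $\pi(x,1)$ that of $\beta_x\to\alpha_{x+1}$. For each $b$, the map $\pi(\cdot,b)$ sends the uniform law to $p$. Moreover,

$$B_0(\pi(x,b))=\beta_x,\qquad B_1(\pi(x,b))=\alpha_{x+b}.$$

For $x\in\mathbb Z_n^m$ and a single bit $b$, put $\Pi(x,b)=(\pi(x_i,b))_{i\le m}$. Then $B_v(\Pi(x,b))$ is a function of $x+bv$. For a non-empty set $C\subseteq\mathbb Z_n^m$, let $q_C$ be the law of $\Pi(x,b)$ when $(x,b)$ is uniform on $C\times\{0,1\}$. For the whole group this law is $p^{\otimes m}$.

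*Step 2: a chain of subgroups.* Identify $\mathbb Z_n^m$ with the functions from $\{0,1\}^d$ to $\mathbb Z_n$. The monomials $w^\sigma=\prod_{i\in\sigma}w_i$, for $\sigma\subseteq\{1,\dots,d\}$, form a basis. Let $\Lambda_0$ be the subgroup generated by those with $|\sigma|\le r$. We claim that the whole group can be reached from $\Lambda_0$ by repeatedly adjoining a $0/1$-valued vector $v$ such that $2v$ lies in the current subgroup.

Treat the sets $\sigma$ with $|\sigma|>r$ in order of increasing size. For $j=r,r-1,\dots,1$, choose $\tau\subseteq\sigma$ with $|\tau|=j$ and adjoin the reduction modulo $n$ of

$$v(w)=w^{\sigma\setminus\tau}\cdot\frac{1-\prod_{i\in\tau}(1-2w_i)}2.$$

This function is $0/1$-valued. It equals $(-2)^{j-1}w^\sigma$ plus an integer combination of monomials of lower degree. The current subgroup contains those monomials. It also contains $2^jw^\sigma$, which is zero for $j=r$ and is supplied by the preceding step otherwise. So it contains $2v$, and adjoining $v$ supplies $2^{j-1}w^\sigma$. The step $j=1$ supplies $w^\sigma$. This proves the claim.

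*Step 3: descending the chain.* Consider a proper step $\Lambda'=\Lambda\cup(\Lambda+v)$. A coset $C'$ of $\Lambda'$ splits into two cosets $C$ and $C+v$ of $\Lambda$. If $x$ is uniform on either one and $b$ is an independent fair bit, then $x+bv$ is uniform on $C'$. Thus $q_C$ and $q_{C+v}$ give $B_v$ the same distribution, and their midpoint is $q_{C'}$.

The same holds for the full-support laws $q_C^\eta=(1-\eta)q_C+\eta p^{\otimes m}$, where $0<\eta<1$. Applying convexity down the chain bounds $\phi(p^{\otimes m})$ by the average of $H(q_C^\eta)$ over the cosets $C$ of $\Lambda_0$. Let $\eta\to0$ and use $H(q_C)\le\log_2(2|\Lambda_0|)$. ∎

The *kernel* of a source $A$ is the space of $\nu\in\mathbb R^{\mathbb Y}$ with $\sum_y\nu(y)p(a\mid y)=0$ for all $a$. It is the annihilator of the space of functions $\mathbb E[g(A)\mid Y]$. Hence a sum of kernels is the annihilator of the intersection of the corresponding function spaces. The entries of a kernel vector sum to zero.

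**Lemma 5.** *The following statements hold for every $K\ge1$.*

*$(\mathrm I_K)$ If $K$ sources are functions of the target and their common variable is constant, then $W=0$.*

*$(\mathrm{II}_K)$ Fix any finite list of channels and select $K$ of them, allowing repetitions. As a function of the prior, $W$ is convex on every segment of full-support laws whose direction lies in the sum of the selected kernels.*

*Proof.* Statement $(\mathrm I_1)$ follows from Lemma 3(a). We prove two implications.

*$(\mathrm I_K)$ implies $(\mathrm{II}_K)$.* Call the selected sources $A_1,\dots,A_K$. Let $q,q'$ have full support, with $q'-q=\nu_1+\dots+\nu_K$ and $\nu_k$ in the kernel of $A_k$. Starting at $q$, take the steps $\nu_1/J,\dots,\nu_K/J$, and repeat this $J$ times. For large $J$, the resulting points $q=q_0,q_1,\dots,q_{KJ}=q'$ are all laws of full support.

Let $Z$ have a full-support law $\lambda$ on $\{0,\dots,KJ\}$. Given $Z=z$, draw $Y$ from $q_z$, and then draw the sources from $Y$. Let $D_k(z)$ be the law of $A_k$ given $Z=z$. As a source about $Z$, the variable $A_k$ is a garbling of $D_k(Z)$.

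Any two consecutive values of $z$ agree under some $D_k$. So the variables $D_k(Z)$ have a constant common variable. By $(\mathrm I_K)$ and Lemma 3(a), $W(\mathcal A;Z)=0$. Lemma 3(b) now gives

$$W\Big(\sum_z\lambda_zq_z\Big)\le\sum_z\lambda_zW(q_z).$$

Let $\lambda$ tend to any law supported on the two endpoints, and use the continuity in Lemma 3(c).

*$(\mathrm{II}_K)$ implies $(\mathrm I_{K+1})$.* Let $A_1,\dots,A_{K+1}$ be functions of $Y$ with constant common variable, and take $\mathbb Y$ to be the support of $Y$. Let $B_0$ be the common variable of the first $K$ sources, and let $B_1=A_{K+1}$. These two have no non-constant common function.

Let $\phi(q)$ be the value of $W$ for the sources $\mathcal A^{(m)}$ under a prior $q$ on $\mathbb Y^m$. Then $\phi\le H$. Given $v\in\{0,1\}^m$, select $K$ sources of $\mathcal A^{(m)}$ as follows: the $k$-th uses $A_k$ where $v_i=0$ and $A_{K+1}$ where $v_i=1$.

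Consider a common function of the selected sources. It is unchanged when one coordinate with $v_i=0$ moves within a level set of some $A_k$ with $k\le K$. It is therefore unchanged when that coordinate moves within a level set of $B_0$. It is also unchanged when a coordinate with $v_i=1$ moves within a level set of $B_1$. So it is a function of $B_v$. Taking annihilators, the kernel of $B_v$ lies in the sum of the selected kernels.

By $(\mathrm{II}_K)$, the function $\phi$ satisfies the hypotheses of Lemma 4. For each full-support $p$ with denominator $2^r$ we obtain

$$2^d\,W(p)=\phi(p^{\otimes 2^d})\le1+r\sum_{j=0}^r\binom dj\quad\text{for all }d.$$

The right side is polynomial in $d$, so $W(p)=0$. These priors are dense, and Lemma 3(c) extends the conclusion to all full-support priors. ∎

We can now finish the proof of Theorem 3. Let $p$ be the law of $Y$, restricted to its support. For each value $g$ of $G$, draw a point $y_g$ from $p(\cdot\mid g)$, and put $q=\sum_gp(g)\delta_{y_g}$. The random law $q$ has mean $p$ and entropy $H(G)$.

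All realizations of $q$ give $G$ the same distribution as $p$ does. Their differences annihilate $F$, so they lie in the sum of the kernels of the sources. By $(\mathrm{II}_K)$ and $W\le H$, for $0<\eta<1$,

$$W(p)\le\mathbb E\,H\big((1-\eta)q+\eta p\big).$$

Letting $\eta\to0$ gives $W\le H(G)$. Lemma 2, applied for all $m$, gives $R\le W\le H(G)$.

If the sources are functions of $Y$, then $G$ is a function of each of them. Property 2 and the equality clause give

$$R(\mathcal A;Y)\ge R(G{:}A_1{:}\dots{:}A_K;Y)=R(G;Y)=H(G).$$

Finally, let the sources be two fair bits that differ with probability $\epsilon$, and let the target be the pair. Then $R$ is one bit for $\epsilon=0$ and zero for $0<\epsilon<1$. So $R$ is discontinuous. ∎

### A.6 Proof of Theorem 4

(a) We first show that $S(X_1{:}\dots{:}X_N;Y)$ equals (7) whenever $X$ is a function of $Y$. Equation (11) with $Z=X$ gives one inequality. For the other, take a family $(Q_v)$ admissible for the target $X$ and make it independent of $Y$ given $X$. It is then admissible for $Y$, and every term of (4) keeps its value.

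We may thus use one common target when comparing different lists of variables. Requirements 1–5, continuity, the comparison with $M$ and additivity for $N\le3$ now follow from Theorem 1.

The first part of requirement 6 follows from $0\le S(X_1;\dots;X_N)\le I(X_i;X_j)$. For the second part, take three independent fair bits and let $X_n$ consist of all but the $n$-th. Each pair has one bit of mutual information, while property 5 of Section 3 gives $S(X_1;X_2;X_3)=0$.

For the target $X$ we have $UI(Q\backslash X_n)=I(Q;X)-I(Q;X_n)$. Hence (6) and Theorem 1(c) give (8).

(b), (c) Given such a multiple information, put $R(\mathcal A;Y)=R(A_1;\dots;A_K)$ on systems whose sources are functions of the target. On these systems it satisfies property 2 of Section 3 and the equality clause, and it inherits superadditivity. It is also descriptor-bounded there, because

$$R(A_1;\dots;A_K)=R(A_1;\dots;A_K;Y)\le M(A_1{:}\dots{:}A_K{:}Y;Y)\le M(\mathcal A;Y).$$

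Here the second expression is the multiple information of $K+1$ variables.

Starting from such a system, the proof of Lemma 2 and the lower bound in Theorem 3 evaluate $R$ only on systems of the same kind. All other steps in the proofs of Theorems 2 and 3 concern $V$ and $W$ alone. Both conclusions therefore apply. Theorem 2 contradicts requirement 4 for $N=2$, which proves (b), and Theorem 3 gives (c). ∎
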